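\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Lp}{\mathcal L_p}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dn}{\partial_{\mathbf n}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\supp}{supp}

\title{Universality of Weighted Laplacian Flow:\\
Arbitrary Particle Motion and Its Entropy Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weighted Laplacian flow (WLF) is a deterministic sampler whose log-density
ratio contracts at an exact exponential rate. We ask what this convergence
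implies for the motion of the particles, and find that it constrains only their
final distribution. Fix any smooth positive target on a bounded smooth domain.
By a choice of the initial density alone, WLF follows any smooth isotopy of the
domain to any accuracy, uniformly over all particles and all times. In
dimension at least two, every continuous stochastic process that ends in the
target law is a weak limit of WLF trajectories. We also determine the cost of
this flexibility. The initial Jeffreys divergence needed for accuracy $\eps$
grows more slowly than every power of $1/\eps$ if the isotopy is generated by
gradient fields, and is $\eps^{-2+o(1)}$ in every other case. Finally, when the
oscillation of the initial log-density ratio is at most $\lambda$, we identify
all limit flows and show that the largest distance traveled by a particle has
order $\sqrt\lambda$ for large $\lambda$.
\end{abstract}

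\section{Introduction}
\label{sec:introduction}

A sampler moves a cloud of particles with law $q_t$ toward a target density
$p$, and its performance is usually certified by the decay of a divergence.
For Langevin dynamics \cite{JKO} and Stein variational gradient descent
\cite{SVGD}, this divergence is $\KL(q_t\,\|\,p)$. A divergence compares values
of densities and does not involve distances in the state space. Whether its
decay says anything about the routes of the particles is therefore a separate
question.

The question is especially pointed for the weighted Laplacian flow of Gan, Wang
and Shi \cite{GWS}. With $\omega=\log(p/q_t)$, its particles follow the velocity
$\nabla\phi$ given by
\[
  \Lp\phi:=\frac1p\nabla\cdot(p\nabla\phi)=-(\omega-\bar\omega),
  \qquad \bar\omega=\int_\Omega p\,\omega\,dx .
\]
On a bounded smooth domain, they prove global well-posedness and the identities
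\begin{equation}
\label{eq:identities}
  \osc\omega(t)=e^{-t}\osc\omega_0,
  \qquad
  \frac{d}{dt}\KL(q_t\,\|\,p)=-\KL(q_t\,\|\,p)-\KL(p\,\|\,q_t).
\end{equation}
They also show that WLF is formally a gradient flow of $\KL(p\,\|\,q)$. The
velocity is irrotational, the system is autonomous, and the linearization at
equilibrium is minus the identity. All of this suggests a short and direct
approach to the target.

We ask which particle motions WLF can produce when the target is held fixed.
The answer is that it can produce all of them, up to an arbitrarily small
error. For example, let $p$ be uniform on a disk. There are smooth initial
densities, arbitrarily close to $p$ in Wasserstein distance, whose particles
perform a full turn of an almost rigid rotation while \eqref{eq:identities}
holds exactly.

The source of this behavior is the logarithm in the definition of $\omega$. In
the time variable $s=1-e^{-t}$, the pullback of $p$ by the particle flow is the
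geometric mean
\[
  r_s\propto p^{1-s}q_0^{s}=p\,e^{-s\omega_0},
\]
and this path of densities determines the flow. If $\omega_0$ oscillates
rapidly, the Poisson equation sees only the local average of $e^{-s\omega_0}$.
As a function of $s$, that average is the Laplace transform of the local
distribution of $\omega_0$. Up to a common factor, such Laplace transforms
approximate all positive functions of $s$. The fine structure of $q_0$ can thus
store a time-dependent control, which the flow reads out as it converges.

Two lines of earlier work are closest. The first concerns gradient fields as
controls. The lift of a path of densities to a flow of gradient fields that we
use is, up to the weight $p$ and the boundary, that of optimal information
transport \cite{Modin,BJM}. Abdelgalil and Georgiou recently proved that on a
closed manifold brackets of gradient fields span all vector fields \cite{AG1},
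and that every diffeomorphism isotopic to the identity is a finite composition
of optimal transport maps \cite{AG2}. In those results the potential is chosen
freely at every instant. Here it is dictated by an autonomous equation, only
the initial datum is free, and the whole motion is reproduced at a sharp cost
exponent. The use of oscillating controls to follow an inadmissible path, and
the price of doing so, are classical in finite dimensions \cite{SL,Jean}.

The second line concerns the geometric annealing path \cite{GM}, which is a
reparametrized Fisher--Rao gradient flow \cite{DP}. Examples show that this path
can teleport mass between modes \cite{MF}, have very large Wasserstein speed
\cite{CWDS}, and degrade functional inequalities \cite{CKSV}. Lemma
\ref{lem:realization} below goes beyond such examples: its weak limits
approximate every smooth path of positive densities starting at $p$.

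Our results are the following.
\begin{itemize}
\item We prove that WLF is universal. Its particle flows approximate every
smooth isotopy uniformly. For $d\ge2$, its path laws are dense among all laws of
continuous processes with terminal distribution $p$.

\item We find the cost exponent. Measured either by $\osc\omega_0$ or by the
initial Jeffreys divergence, the cost of accuracy $\eps$ has exponent $0$ for
motions generated by gradient fields and exponent $2$ for all others.

\item We show that no particle travels farther than $C\sqrt{\osc\omega_0}$, and
that this order is attained. Integrating the first identity in
\eqref{eq:identities} gives only a linear bound.

\item We describe exactly the closure of the set of particle flows with
$\osc\omega_0\le\lambda$.
\end{itemize}

Section \ref{sec:formulation} sets up the problem, and Section
\ref{sec:universality} states the universality theorems. Section \ref{sec:cost}
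derives the restrictions that the initial discrepancy does impose. Section
\ref{sec:limits} identifies the limit flows. The constructions are carried out
in Section \ref{sec:proof}, and Section \ref{sec:conclusion} lists what is left
open.

\section{Formulation of the Tracking Problem}
\label{sec:formulation}

Fix a bounded smooth domain $\Omega\subset\R^d$ with outer normal $\mathbf n$,
and a strictly positive probability density $p\in C^\infty(\bar\Omega)$. All
constants may depend on $\Omega$ and $p$. An initial density is a strictly
positive Lipschitz probability density $q_0$ on $\bar\Omega$. With
$\omega_0=\log(p/q_0)$, the WLF system is
\begin{equation}
\label{eq:system}
\left\{
\begin{aligned}
 &\Lp\phi=-(\omega-\bar\omega), &&\dn\phi=0\ \text{ on }\partial\Omega,\\
 &\tfrac{d}{dt}\,\omega(t,X(t,a))=-\bigl(\omega(t,X(t,a))-\bar\omega(t)\bigr),
 \qquad &&\omega(0,\cdot)=\omega_0,\\
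 &\tfrac{d}{dt}X(t,a)=\nabla\phi(t,X(t,a)), &&X(0,a)=a .
\end{aligned}
\right.
\end{equation}
By \cite[Theorem 3.1]{GWS}, it has a unique global solution, and
$\phi\in C([0,T];C^{2,\beta}(\bar\Omega))$ for all $T<\infty$ and
$\beta\in(0,1)$. The particle law is $q_t=X(t,\cdot)_\#q_0$. We compress the
time axis by setting
\[
  s=1-e^{-t},\qquad X_s=X(t,\cdot),\qquad \phi_s=e^{t}\phi(t,\cdot),
\]
so that $\partial_sX_s=\nabla\phi_s(X_s)$. The initial discrepancy is measured
by
\[
  \lambda(q_0):=\osc\omega_0,
  \qquad
  J(q_0):=\KL(q_0\,\|\,p)+\KL(p\,\|\,q_0)\le\lambda(q_0).
\]

We use two standard estimates for the problem $\Lp\phi=f$, $\dn\phi=0$,
$\int_\Omega\phi=0$, where $\int_\Omega fp=0$:
\begin{align}
 \|\phi\|_{W^{2,m}}&\le C_m\|f\|_{L^m}\qquad(1<m<\infty),
 \label{eq:CZ}\\
 |\nabla\phi(x)-\nabla\phi(y)|&\le C\|f\|_{L^\infty}\,\mu(|x-y|),
 \qquad \mu(h):=h\log(D/h),
 \label{eq:loglip}
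\end{align}
with $D=e\operatorname{diam}\Omega$. For the first, see \cite{ADN}. For the
second, the BMO estimate recalled in \cite[Section 6.2]{GWS} and the
John--Nirenberg inequality give $\|D^2\phi\|_{L^m}\le Cm\|f\|_{L^\infty}$, and
one applies Morrey's inequality with $m=2d\log(D/|x-y|)$.

A \emph{density path} is a family of probability densities
\[
  r_s=p\exp\int_0^s\gamma_\sigma\,d\sigma,\qquad 0\le s\le1,
\]
whose \emph{rate} $\gamma_s(a)$ is bounded, measurable in $a$ and continuous in
$s$. Note that $\int_\Omega\gamma_sr_s=0$. A \emph{lift} of this path is a
jointly continuous family $(X_s)$ of homeomorphisms of $\bar\Omega$ such that
\begin{equation}
\label{eq:lift}
  (X_s)_\#r_s=p,\qquad
  X_s(a)=a+\int_0^s\nabla\phi_\sigma(X_\sigma(a))\,d\sigma,\qquad
  \Lp\phi_s=\gamma_s\circ X_s^{-1},
\end{equation}
with $\dn\phi_s=0$ and $\int_\Omega\phi_s=0$. The weak form of the Neumann
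problem is
\begin{equation}
\label{eq:weak}
  \int_\Omega\nabla\phi_s\cdot\nabla\xi\;p\,dx
  =-\int_\Omega\xi(X_s)\,\gamma_sr_s\,da,
  \qquad \xi\in C^1(\bar\Omega).
\end{equation}
Suppose that $|\gamma|\le\Gamma$. By \eqref{eq:loglip}, the distance $h(s)$
between two trajectories satisfies $|\frac{d}{ds}\log\log(D/h)|\le C\Gamma$.
Together with \eqref{eq:CZ}, this gives
\begin{equation}
\label{eq:holder}
  |\partial_sX_s|\le C\Gamma,\qquad
  |X_s^{\pm1}(x)-X_s^{\pm1}(y)|\le D^{1-\alpha}|x-y|^\alpha,
  \qquad \alpha=e^{-C\Gamma}.
\end{equation}
By Liouville's formula, the flow $\Phi_s$ of any field
$\nabla\psi\in C([0,1];C^1(\bar\Omega))$ with $\dn\psi=0$ is a lift of
$p(\Phi_s)\det D\Phi_s$. The rate of this path is $(\Lp\psi_s)\circ\Phi_s$.

\begin{proposition}[WLF as a lift]
\label{prop:lift}
Let $\theta=-\omega_0$ and $\Lambda(s)=\log\int_\Omega e^{s\theta}p\,dx$. The WLF
flow $X_s$ extends continuously to $s=1$ and is a lift of
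\[
  r_s=p\,e^{s\theta-\Lambda(s)},\qquad \gamma_s=\theta-\Lambda'(s).
\]
In particular, $(X_1)_\#q_0=p$. Moreover,
\begin{equation}
\label{eq:action}
  \int_0^1\|\Lp\phi_s\|_{L^2(p)}^2\,ds=J(q_0).
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:system}, $\omega(t,X(t,a))-e^{-t}\omega_0(a)$ does not depend on
$a$. Hence neither does $(\Lp\phi_s)(X_s(a))-\theta(a)$. For $s<1$, Liouville's
formula then gives $r_s\propto pe^{s\theta}$, and the normalization identifies
the rate. Since $|\gamma_s|\le\lambda(q_0)$, the bounds \eqref{eq:holder} hold on
$[0,1)$. Thus $X_s$ converges uniformly to a homeomorphism as $s\to1$, and
\eqref{eq:lift} extends to $s=1$. Finally,
$\|\Lp\phi_s\|_{L^2(p)}^2=\int\gamma_s^2r_s=\Lambda''(s)$, and
$\Lambda'(1)-\Lambda'(0)=\int\theta\,(q_0-p)=J(q_0)$.
\end{proof}

An \emph{isotopy} is a smooth family $(Y_s)_{s\in[0,1]}$ of diffeomorphisms of
$\bar\Omega$ with $Y_0=\id$. Its generator $u_s=\partial_sY_s\circ Y_s^{-1}$ is
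tangent to $\partial\Omega$. Write $\|\cdot\|_\infty$ for the supremum norm on
$[0,1]\times\bar\Omega$, which covers all particles and all $t\in[0,\infty]$.
The costs of tracking $Y$ are
\[
  \lambda_Y(\eps):=\inf\{\lambda(q_0):\|X-Y\|_\infty\le\eps\},
  \qquad
  J_Y(\eps):=\inf\{J(q_0):\|X-Y\|_\infty\le\eps\},
\]
where $X$ is the WLF flow of $q_0$ and $\inf\emptyset=\infty$.

\section{Universality}
\label{sec:universality}

\begin{theorem}[Universality and cost exponent]
\label{thm:main}
Let $Y$ be an isotopy with generator $u$, and let $\delta>0$. The following hold
for all sufficiently small $\eps>0$.
\begin{enumerate}
\item[(i)] If $u_s$ is a gradient for every $s$, then
\[
  J_Y(\eps)\le\lambda_Y(\eps)\le C_{Y,\delta}\,\eps^{-\delta}.
\]
\item[(ii)] Otherwise, there is $c_Y>0$ such that
\[
  c_Y\,\eps^{-2}\le J_Y(\eps)\le\lambda_Y(\eps)
  \le C_{Y,\delta}\,\eps^{-2-\delta}.
\]
\end{enumerate}
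Both upper bounds are achieved with $q_0\in C^\infty(\bar\Omega)$.
\end{theorem}

The \emph{path law} of a WLF solution is the law of $(X_s(a))_{s\in[0,1]}$ on
$\mathcal C:=C([0,1];\bar\Omega)$ when $a$ has density $q_0$.

\begin{theorem}[Closure of the path laws]
\label{thm:laws}
Let $d\ge2$. A probability measure on $\mathcal C$ is a weak limit of WLF path
laws if and only if its marginal at $s=1$ is $p$.
\end{theorem}

For example, the stationary Langevin diffusion with reflection at
$\partial\Omega$, run for $s\in[0,1]$, is a weak limit of the deterministic
system \eqref{eq:system}. So is any process in which the particles start with
law $p$, gather at a single point, and spread out again to $p$.

The proof of the upper bounds has four steps. We first show that oscillating
initial data produce the lifts of Laplace transforms of Young measures. A
truncated inverse heat flow then shows that these transforms realize any
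prescribed rate, and that a rate varying on the time scale $1/k$ costs little
more than $k^2$. Next, a Schauder fixed point lets us concatenate $k$ gradient
flows with an error per step that does not grow with the number of steps.
Finally, compression waves of wavelength $\eps$ produce an arbitrary drift,
which requires $k$ of order $1/\eps$. Sections \ref{sec:limits} and
\ref{sec:proof} contain the details.

\section{Entropy Cost and Path Length}
\label{sec:cost}

The initial discrepancy limits the motion in two ways. The first is that
rotational motion requires entropy.

\begin{theorem}[Cost of rotational motion]
\label{thm:lower}
Let $Y$ be an isotopy. Write $u_s=\nabla U_s+w_s$, where $\nabla\cdot(pw_s)=0$
and $w_s\cdot\mathbf n=0$. Then every WLF flow satisfies
\[
  \int_0^1\|w_s\|_{L^2(p)}^2\,ds
  \le C_Y\,\|X-Y\|_\infty\bigl(1+\sqrt{J(q_0)}\bigr).
\]
In particular, the lower bound in Theorem \ref{thm:main}(ii) holds.
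\end{theorem}

\begin{proof}
The decomposition is obtained from the Neumann problem
$\Lp U_s=p^{-1}\nabla\cdot(pu_s)$. So $w$ is smooth, and $w_s$ is orthogonal to
all gradients in $L^2(p)$. Put $e_s=X_s-Y_s$ and $\eps=\|e\|_\infty$. Then
$\partial_se_s=(\nabla\phi_s-u_s)(X_s)+O(\eps)$, and $(X_s)_\#r_s=p$ gives
\[
  \int_\Omega w_s(X_s)\cdot\partial_se_s\;r_s\,da
  =-\|w_s\|_{L^2(p)}^2+O(\eps).
\]
Integrate over $s\in[0,1]$ and then by parts in $s$, using
\[
  \partial_s\bigl[w_s(X_s)\,r_s\bigr]
  =r_s\,\bigl(\partial_sw_s+Dw_s\nabla\phi_s+w_s\Lp\phi_s\bigr)\circ X_s .
\]
The endpoint terms are $O(\eps)$. By \eqref{eq:CZ}, we obtain
\[
  \int_0^1\|w_s\|_{L^2(p)}^2\,ds
  \le C_Y\,\eps\Bigl(1+\int_0^1\|\Lp\phi_s\|_{L^2(p)}\,ds\Bigr).
\]
The Cauchy--Schwarz inequality and \eqref{eq:action} finish the estimate. If
some $u_s$ is not a gradient, the left-hand side is positive by continuity.
\end{proof}

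The second restriction concerns the total distance
$\ell(a):=\int_0^1|\partial_sX_s(a)|\,ds$ traveled by a particle.

\begin{theorem}[Square-root law for the path length]
\label{thm:length}
Every WLF solution satisfies
\begin{equation}
\label{eq:length}
  \sup_{a\in\bar\Omega}\ell(a)
  \le\int_0^\infty\|\nabla\phi(t)\|_{L^\infty}\,dt
  \le C\sqrt{\lambda(q_0)} .
\end{equation}
Conversely, there is $c>0$ such that for every sufficiently large $\lambda$,
some smooth $q_0$ with $\lambda(q_0)\le\lambda$ satisfies
$\int_\Omega\ell\,q_0\,da\ge c\sqrt\lambda$.
\end{theorem}

\begin{proof}[Proof of \eqref{eq:length}]
We may assume $\lambda:=\lambda(q_0)>0$. The function $\Lambda$ is convex on
$\R$, and $\Lambda'$ takes values in $[\min\theta,\max\theta]$. Hence
$\|\Lambda''\|_{L^1(\R)}\le\lambda$. Let $\mathcal M$ be the centered
Hardy--Littlewood maximal function of $\Lambda''$. For $h\in\R$,
\[
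  \log\int_\Omega e^{h\gamma_s}r_s\,da
  =\Lambda(s+h)-\Lambda(s)-h\Lambda'(s)
  \le|h|\int_{s-|h|}^{s+|h|}\Lambda''\le2h^2\mathcal M(s).
\]
The choice $h=\pm\mathcal M(s)^{-1/2}$ yields
$\|\gamma_s\|_{L^{2d}(r_s)}\le C\mathcal M(s)^{1/2}$. By \eqref{eq:CZ} and the
Sobolev embedding, $\|\nabla\phi_s\|_{L^\infty}\le C\mathcal M(s)^{1/2}$. The
weak $(1,1)$ inequality now gives
\[
  \int_0^1\mathcal M(s)^{1/2}\,ds
  \le\int_0^\infty\min\{1,C\lambda y^{-2}\}\,dy\le C\sqrt\lambda .
\]
Since $\nabla\phi_s\,ds=\nabla\phi(t)\,dt$, this proves \eqref{eq:length}.
\end{proof}

The converse is proved in Section \ref{subsec:completion}. A square root that
likewise comes from the convexity of a log-partition function appears in the
length of cooling schedules \cite{SVV}.

\section{Structure of Limit Flows}
\label{sec:limits}

We begin with a stability estimate in the style of Yudovich \cite{Yudovich} and
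Loeper \cite{Loeper}. It requires no spatial regularity of the rates.

\begin{lemma}[Stability of lifts]
\label{lem:stability}
Let $r,r'$ be density paths whose rates are bounded by $\Gamma$ and satisfy
$\osc(\gamma_s-\gamma_s')\le\eta\le1$ for all $s$. Then
\begin{equation}
\label{eq:close}
  |r_s-r_s'|+|\gamma_s-\gamma_s'|\le C\eta .
\end{equation}
If $X,X'$ are lifts of these paths, then $\|X-X'\|_\infty\le C\eta^\kappa$. The
constants $C$ and $\kappa>0$ depend only on $\Gamma$, $\Omega$ and $p$. In
particular, lifts are unique.
\end{lemma}

\begin{proof}
The function $\log(r_s/r_s')$ has oscillation at most $\eta$. Both densities have
mass one, so $|\log(r_s/r_s')|\le\eta$. Moreover,
$\int(\gamma_s-\gamma_s')r_s=\int\gamma_s'(r_s'-r_s)=O(\eta)$. This proves
\eqref{eq:close}.

Let $\Delta(s)=\|X_s-X_s'\|_{L^2(p)}$ and $\xi=\phi_s-\phi_s'$. Extend $\xi$ to
$H^1(\R^d)$, and let $g$ be a suitable multiple of the maximal function of the
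gradient of the extension. Then \cite{Hajlasz}, for $x,y$ outside a null set,
\[
  |\xi(x)-\xi(y)|\le|x-y|\,\bigl(g(x)+g(y)\bigr),
  \qquad \|g\|_{L^2}+\|\xi\|_{L^2}\le C\|\nabla\xi\|_{L^2(\Omega)} .
\]
Composition with $X_s$ or $X_s'$ is bounded on $L^2(\Omega)$, because
$r_s,r_s'\ge e^{-\Gamma}p$. Hence \eqref{eq:weak} gives
\begin{align*}
  \int_\Omega|\nabla\xi|^2p
  &=-\int_\Omega\bigl(\xi(X_s)-\xi(X_s')\bigr)\gamma_sr_s
    -\int_\Omega\xi(X_s')\,(\gamma_sr_s-\gamma_s'r_s')\\
  &\le C\bigl(\Delta(s)+\eta\bigr)\|\nabla\xi\|_{L^2}.
\end{align*}
Now write
$\partial_s(X_s-X_s')=\nabla\phi_s(X_s)-\nabla\phi_s(X_s')+\nabla\xi(X_s')$. The
function $h\mapsto\mu(\sqrt h)^2$ is concave on
$[0,(\operatorname{diam}\Omega)^2]$. By \eqref{eq:loglip} and Jensen's
inequality,
\[
  \Delta(s)\le C\eta+C\int_0^s\mu(\Delta(\sigma))\,d\sigma .
\]
Osgood's lemma yields $\Delta(s)\le C\eta^{\kappa_1}$ for some $\kappa_1>0$.
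Finally, suppose that $|X_s(a)-X_s'(a)|=m$. By \eqref{eq:holder},
$|X_s-X_s'|\ge m/2$ on $\Omega\cap B(a,cm^{1/\alpha})$. Thus
$m^{2+d/\alpha}\le C\Delta(s)^2$.
\end{proof}

\begin{lemma}[Weak continuity]
\label{lem:weak}
Let $r^j$ and $r$ be density paths with uniformly bounded rates. Suppose that
$r_s^j\to r_s$ and $\partial_sr_s^j\to\partial_sr_s$ weakly-$*$ in $L^\infty$
for every $s$. If each $r^j$ has a lift $X^j$, then $r$ has a lift $X$, and
$\|X^j-X\|_\infty\to0$.
\end{lemma}

\begin{proof}
By \eqref{eq:holder}, every subsequence has a further subsequence that converges
uniformly to a family $X$ of homeomorphisms. For $\xi\in C^1(\bar\Omega)$, we
have $\xi(X_s^j)\to\xi(X_s)$ uniformly. We may therefore pass to the limit in
$\int\xi(X^j_s)r^j_s=\int\xi p$ and in the right-hand side of \eqref{eq:weak}.
The potentials $\phi_s^j$ are bounded in $W^{2,2d}$. So, for each $s$, they
converge in $C^1(\bar\Omega)$ to the solution $\phi_s$ of the limiting problem.
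Dominated convergence gives the integral equation in \eqref{eq:lift}. Thus $X$
is a lift of $r$, and by uniqueness the whole sequence converges.
\end{proof}

A \emph{Young measure} on a compact interval $I$ is a measurable family
$\nu=(\nu_a)_{a\in\Omega}$ of probability measures on $I$. It defines the
density path
\begin{equation}
\label{eq:laplace}
  r_s^\nu(a)\propto p(a)\int_Ie^{sz}\,\nu_a(dz),
\end{equation}
whose rate $\gamma^\nu$ is bounded by the length of $I$. Translating all the
$\nu_a$ by the same constant does not change $r^\nu$.

\begin{theorem}[Closure at fixed oscillation]
\label{thm:closure}
The WLF flows with $\lambda(q_0)\le\lambda$ form a relatively compact set for
$\|\cdot\|_\infty$. For every Young measure $\nu$ on $[0,\lambda]$, the path
$r^\nu$ has a lift, and these lifts form exactly the closure of that set. The
lift of $r^\nu$ is a limit of flows in the set whose initial densities are
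smooth and converge weakly to $r_1^\nu$.
\end{theorem}

\begin{proof}
Relative compactness follows from \eqref{eq:holder}. A sequence
$\theta_j:\Omega\to[0,\lambda]$ is said to generate $\nu$ if
$h(\theta_j)\to\int h\,d\nu_{(\cdot)}$ weakly-$*$ for every continuous $h$. Every
such sequence has a subsequence that generates a Young measure, and every Young
measure on $[0,\lambda]$ is generated by some sequence \cite{Tartar}. By
approximation in $L^1$, the latter sequence can be taken in
$C^\infty(\bar\Omega;[0,\lambda])$.

The initial densities with $\lambda(q_0)\le\lambda$ are those of the form
$q_0\propto pe^{\theta}$ with $\theta$ Lipschitz and $0\le\theta\le\lambda$. If
such functions $\theta_j$ generate $\nu$, the choices $h(z)=e^{sz}$ and
$h(z)=ze^{sz}$ show that Lemma \ref{lem:weak} applies to
$r^j_s\propto pe^{s\theta_j}$ and $r^\nu$. By Proposition \ref{prop:lift}, this
proves both inclusions and the last assertion.
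\end{proof}

\begin{remark}[The role of the logarithm]
\label{rem:log}
Let $q_0^j\propto p\,(1+h(x)\sin jx_1)$, where $h$ is smooth, $|h|<1$, and $|h|$
is not constant. Then $q_0^j\to p$ weakly, but
\[
  r_s^\nu\propto p\int_0^{2\pi}(1+h\sin y)^s\,dy
\]
differs from $p$ for $0<s<1$. Since $X_s$ is injective and
$(X_s)_\#r^\nu_s=p$, the limiting particle law $(X_s)_\#p$ differs from $p$. The
target is therefore not Lyapunov stable in Wasserstein distance, even under an
arbitrarily small fixed bound on $\lambda(q_0)$. If the velocity were defined by
the Coulomb-type equation $\Lp\phi=q_t/p-1$ instead, the computation of
Proposition \ref{prop:lift} would give $r_s=(1-s)p+sq_0$. By Lemma
\ref{lem:weak}, the same data would then produce no motion in the limit.
\end{remark}

\section{Proof of Universality}
\label{sec:proof}

By Theorem \ref{thm:closure}, it suffices to design Young measures. The cost of
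a design is the length of an interval that contains its support.

\subsection{Realization of a prescribed rate}

The following lemma truncates the classical inversion formula for the
Weierstrass transform \cite{HW}. The point is that the truncation stays
positive.

\begin{lemma}
\label{lem:realization}
Let $k\ge1$, and let $b:\R\times\bar\Omega\to\R$ have continuous derivatives
$\partial_s^mb$ satisfying
\[
  |\partial_s^mb|\le B_mk^{m+1},\qquad m\ge0 .
\]
For each integer $N\ge1$ there are $R_0,C\ge1$, depending only on $N$ and
$(B_m)$, with the following property. For every $R\ge R_0$ there is a Young
measure $\nu$ on an interval of length $3Rk^2$ such that
\[
  \osc(\gamma_s^\nu-b_s)\le CkR^{-N}\le k,
  \qquad |\gamma_s^\nu|\le(2B_0+1)k,
  \qquad 0\le s\le1 .
\]
For fixed $k,N,R$, uniform convergence of $b$ and of each $\partial_s^mb$
implies uniform convergence of $\gamma^\nu$.
\end{lemma}

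\begin{proof}
We suppress the variable $a$ where possible. Put $K=Rk^2$ and
$E(s)=\exp\int_0^sb$. Then $|\partial_s^mE|\le C_mk^mE$ and
$E(s+\sigma)\le e^{B_0k|\sigma|}E(s)$. Define
\[
  g:=\sum_{m=0}^{N-1}\frac{(-1)^m}{m!\,(2K)^m}\,\partial_s^{2m}E .
\]
We have $|g-E|\le CE/R$, so $E/2\le g\le2E$ when $R$ is large.

Let $G$ be the centered Gaussian density of variance $1/K$. Since
$k\le\sqrt K$,
\[
  \int_\R G(\sigma)\,|\sigma|^je^{B_0k|\sigma|}\,d\sigma\le C_jK^{-j/2}.
\]
For $i\in\{0,1\}$ and $m<N$, Taylor's formula therefore gives
\[
  G*\partial_s^{2m+i}E
  =\sum_{l=0}^{N-m-1}\frac{\partial_s^{2m+2l+i}E}{l!\,(2K)^l}
   +O\bigl(k^{2N+i}K^{m-N}E\bigr).
\]
Because $\sum_{m+l=j}(-1)^m/(m!\,l!)=0$ for $j\ge1$, it follows that
\[
  \partial_s^i(G*g)=\partial_s^iE+O(k^iR^{-N}E).
\]
Set $F(s)=\int_{-1}^2G(s-\sigma)g(\sigma)\,d\sigma$. For $s\in[0,1]$,
\[
  |\partial_s^i(F-G*g)|
  \le2E\int_{|\sigma|\ge1}|G^{(i)}(\sigma)|\,e^{B_0k|\sigma|}\,d\sigma
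  \le Ce^{-K/4}E\le CR^{-N}E .
\]
Hence $|\partial_s\log F-b|\le CkR^{-N}$ on $[0,1]$ when $R$ is large.

Let $\nu_a$ be the probability measure on $[-K,2K]$ with density proportional
to $e^{-z^2/(2K)}g(z/K,a)$. The substitution $z=K\sigma$ gives
\[
  \int e^{sz}\,\nu_a(dz)=e^{Ks^2/2}\,\frac{F(s,a)}{F(0,a)} .
\]
Thus $\gamma_s^\nu-\partial_s\log F$ does not depend on $a$, which proves the
first bound. The second follows because $\gamma^\nu_s$ has oscillation at most
$(2B_0+1)k$ and mean zero under $r^\nu_s$. The continuity statement is
immediate from the formulas for $g$ and $\nu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Here $Y$ is the lift of a density path with smooth rate. Extend this rate to a
smooth function $b$ with compact support in $s$, and apply Lemma
\ref{lem:realization} with $k=1$. By Lemma \ref{lem:stability}, the lift of
$r^\nu$ is within $CR^{-N\kappa}$ of $Y$, where $\kappa$ does not depend on $N$
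or $R$. Choose $N\ge1/(\kappa\delta)$ and $R=C'\eps^{-\delta}$, with $C'$ so
large that this error is at most $\eps/2$. Theorem \ref{thm:closure} provides a
smooth $q_0$ with $\lambda(q_0)\le3R$ and $\|X-Y\|_\infty\le\eps$.
\end{proof}

Letting $R\to\infty$ in Lemma \ref{lem:realization}, and using \eqref{eq:close}
and Lemma \ref{lem:weak}, we also see that \emph{every density path with smooth
rate has a lift}.

\subsection{Concatenation by a fixed point argument}

A \emph{move} is a function $\psi\in C^\infty([0,1]\times\bar\Omega)$ of
$(\tau,x)$ that satisfies $\dn\psi=0$ and vanishes for $\tau$ near $0$ and $1$.
It has a flow $\Phi_\tau$, generated by $\nabla\psi_\tau$, and a rate
$\beta_\tau=(\Lp\psi_\tau)\circ\Phi_\tau$.

We want to perform $k$ moves in succession. Applying Lemma \ref{lem:stability}
to the whole sequence is too expensive, since its exponent deteriorates with
$k$. Instead, we adapt each move to the positions that the particles actually
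occupy when it begins. These positions depend on the entire Young measure, so
the choice is circular. A fixed point resolves it.

\begin{proposition}
\label{prop:program}
Consider $k$ moves with flows $\Phi^j$ and rates $\beta^j$, $0\le j<k$, such that
$|\partial_\tau^m\beta^j|\le B_m$ for all $j$ and $m$. For all $\delta>0$ and
$\eta\in(0,1)$ there is a smooth $q_0$ with $\lambda(q_0)\le Ck^2\eta^{-\delta}$
whose WLF flow satisfies
\begin{equation}
\label{eq:program}
  \bigl|X_{(j+\tau)/k}-\Phi^j_\tau\circ X_{j/k}\bigr|\le\eta
  \quad\text{on }\bar\Omega,\qquad 0\le j<k,\quad 0\le\tau\le1 .
\end{equation}
The constant $C$ depends only on $\delta$, $(B_m)$, $\Omega$ and $p$.
\end{proposition}

\begin{proof}
Let $\pi$ be the nearest-point projection from a small neighborhood of
$\bar\Omega$ onto $\bar\Omega$. Let $\chi:\R^d\to[0,1]$ be continuous, compactly
supported in that neighborhood, and equal to $1$ on $\bar\Omega$. Extend
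$\beta^j_\tau$ to $\R^d$ as $\chi\cdot(\beta^j_\tau\circ\pi)$. This preserves the
bounds $B_m$.

For $Z=(Z_0,\dots,Z_{k-1})\in C(\bar\Omega;\R^d)^k$, define
\[
  b^Z_s(a):=k\,\beta^j_{ks-j}(Z_j(a)),\qquad j/k\le s\le(j+1)/k,
\]
and $b_s^Z=0$ for $s\notin[0,1]$. The rates $\beta^j$ vanish near $\tau=0$ and
$\tau=1$, so $b^Z$ is smooth in $s$. It satisfies the hypothesis of Lemma
\ref{lem:realization} with the same constants $B_m$ for every $Z$. Fix $N$ and
$R\ge R_0$. Let $r^Z$ and $\gamma^Z$ be the path and rate given by that lemma,
and let $X^Z$ be the lift given by Theorem \ref{thm:closure}.

The map $Z\mapsto(X^Z_{j/k})_{0\le j<k}$ is continuous, by the last assertion of
Lemma \ref{lem:realization} and by Lemma \ref{lem:stability}. Its range is
relatively compact by \eqref{eq:holder}. Schauder's theorem gives a fixed point
$Z$. Dropping the superscript $Z$, we have $Z_j=X_{j/k}$ for every $j$.

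Fix $j$. The family $\widehat X_\tau=X_{(j+\tau)/k}\circ X_{j/k}^{-1}$ is the
lift of the density path
\[
  \widehat r_\tau=(X_{j/k})_\#\,r_{(j+\tau)/k}
  =p\cdot\Bigl(\frac{r_{(j+\tau)/k}}{r_{j/k}}\Bigr)\circ X_{j/k}^{-1},
  \qquad
  \widehat\gamma_\tau=\frac1k\,\gamma_{(j+\tau)/k}\circ X_{j/k}^{-1}.
\]
The fixed point property says that
$k^{-1}b_{(j+\tau)/k}\circ X_{j/k}^{-1}=\beta^j_\tau$. Therefore
\[
  \osc(\widehat\gamma_\tau-\beta_\tau^j)\le CR^{-N},
  \qquad |\widehat\gamma_\tau|\le2B_0+1 .
\]
Lemma \ref{lem:stability} gives $\|\widehat X-\Phi^j\|_\infty\le CR^{-N\kappa}$.
Here $C$ is independent of $j$, $k$ and $R$, and $\kappa$ depends only on $B_0$,
$\Omega$ and $p$. Take $N\ge1/(\kappa\delta)$ and $R=C'\eta^{-\delta}$ with $C'$
large. Then the lift $X$ satisfies \eqref{eq:program} with $\eta/2$ in place of
$\eta$. The maps $\Phi^j$ are uniformly continuous, so any WLF flow sufficiently
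close to $X$ satisfies \eqref{eq:program}. By Theorem \ref{thm:closure}, there is
such a flow with $q_0$ smooth and $\lambda(q_0)\le3Rk^2$.
\end{proof}

\subsection{Drift generated by compression waves}

We first split a vector field into pieces that are compatible with the Neumann
condition. Write $\varrho(x)=\operatorname{dist}(x,\partial\Omega)$.

\begin{lemma}
\label{lem:decomposition}
The generator of an isotopy can be written as
\[
  u_s=\nabla U_s+\sum_{l=1}^Lh_{l,s}\nabla f_l ,
\]
where all functions are smooth, $\dn U_s=\dn f_l=0$, and $h_{l,s}$ is supported
in a compact subset of $\{x\in\bar\Omega:\nabla f_l(x)\ne0\}$ that does not
depend on $s$.
\end{lemma}

\begin{proof}
In a collar of $\partial\Omega$, integrate $u_s\cdot\nabla\varrho$ along the
normal segments, starting from the boundary. Multiply the result by a cutoff
equal to $1$ near $\partial\Omega$, and call the product $U_s$. Then
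$u_s-\nabla U_s$ is orthogonal to $\nabla\varrho$ near $\partial\Omega$. Since
$u_s$ is tangent to the boundary, $\dn U_s=0$.

Near a boundary point, take $d-1$ smooth functions on $\partial\Omega$ that form
local coordinates. Extend them to be constant along normals, and multiply by the
same cutoff. They satisfy the Neumann condition, and near the point their
gradients form a basis of $(\nabla\varrho)^\perp$. Near an interior point, take
$d$ functions in $C_c^\infty(\Omega)$ that agree locally with the Cartesian
coordinates. Expand $u_s-\nabla U_s$ in these local bases, using a finite
partition of unity.
\end{proof}

A traveling wave can carry particles forward even when its velocity has zero
spatial mean. This is the Stokes drift \cite{Stokes}. We use it to obtain each
piece $h\nabla f$ from an exact gradient field.

\begin{lemma}
\label{lem:stroke}
Let $f\in C^\infty(\bar\Omega)$ satisfy $\dn f=0$. Let $h$ range over a bounded
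subset of $C^\infty(\bar\Omega)$, with supports in a fixed compact set
$S\subset\{\nabla f\ne0\}$. For every small $\eps>0$ there is a move with
\begin{equation}
\label{eq:stroke}
  |\Phi_\tau-\id|\le C\eps,\qquad
  |\Phi_1-\id-\eps h\nabla f|\le C\eps^2,\qquad
  |\partial_\tau^m\beta|\le B_m\quad(m\ge0),
\end{equation}
where the constants do not depend on $\eps$ or $h$. The same holds with
$\nabla U$ in place of $h\nabla f$, for $U$ in a bounded subset of
$C^\infty(\bar\Omega)$ with $\dn U=0$.
\end{lemma}

\begin{proof}
Both moves will satisfy
\begin{equation}
\label{eq:symbol}
  |\partial_\tau^i\nabla^m\psi|\le C_{i,m}\,\eps^{2-m},\qquad i\ge0,\quad m\ge1 .
\end{equation}
This implies the first bound in \eqref{eq:stroke}. It also implies the third.
Indeed, $\partial_\tau^m\beta=[(\partial_\tau+\nabla\psi\cdot\nabla)^m\Lp\psi]\circ\Phi$,
and the class of functions $F$ with
$|\partial_\tau^i\nabla^mF|\le C_{i,m}\eps^{-m}$ for all $i,m\ge0$ contains
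$\Lp\psi$ and is preserved by $\partial_\tau+\nabla\psi\cdot\nabla$.

For $\nabla U$, take $\psi=\eps\,l_0(\tau)U(x)$, where $l_0\in C_c^\infty(0,1)$
has integral one. All the claims are then immediate.

For $h\nabla f$, fix $\chi\in C^\infty(\bar\Omega;[0,1])$ equal to $1$ on $S$ and
supported in $\{\nabla f\ne0\}$. Fix $M>0$ such that $16|h||\nabla f|^2\le M$ for
all $h$. Choose $l_1,l_2\in C_c^\infty((0,1);[-1,1])$ with
\[
  \frac12\int_0^1(l_1\dot l_2-\dot l_1l_2)\,d\tau=M .
\]
A small loop traversed sufficiently often will do. Put
$A_1=\frac14\chi(x)l_1(\tau)$ and $A_2=\frac4Mh(x)|\nabla f(x)|^2l_2(\tau)$, and
define
\[
  H(\tau,x,y):=y+A_1\cos y+A_2\sin y
  +\frac12\int_0^\tau(A_1\dot A_2-\dot A_1A_2)\,d\tau' .
\]
Since $|A_1|,|A_2|\le1/4$, we have $\partial_yH\ge1/2$. Also,
\begin{equation}
\label{eq:H}
  H(0,x,y)=y,\qquad H(1,x,y)=y+h(x)|\nabla f(x)|^2 .
\end{equation}
Define $W(\tau,x,\vartheta)$ by $W(\tau,x,H)=\partial_\tau H$. This function is
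smooth and $2\pi$-periodic in $\vartheta$. It vanishes for $x\notin\supp\chi$ and
for $\tau$ near $0$ and $1$. Its mean is
\[
  \frac1{2\pi}\int_0^{2\pi}W\,d\vartheta
  =\frac1{2\pi}\int_0^{2\pi}\partial_\tau H\,\partial_yH\,dy
  =\frac{A_1\dot A_2-\dot A_1A_2}2+\frac{\dot A_1A_2-A_1\dot A_2}2=0 .
\]
Hence $\Psi:=|\nabla f|^{-2}\int_0^\vartheta W$, extended by zero outside
$\supp\chi$, is smooth and periodic in $\vartheta$.

Take $\zeta\in C_c^\infty(\R)$ with $\zeta(0)=0$ and $\zeta'(0)=1$, and set
\[
  \psi(\tau,x):=\Bigl[\eps^2\Psi
  -\eps^3\zeta(\varrho/\eps)\,\nabla\varrho\cdot\nabla_x\Psi\Bigr]
  \bigl(\tau,x,f(x)/\eps\bigr).
\]
On $\partial\Omega$ we have $\nabla\varrho\cdot\nabla f=0$, so the normal
derivatives of the two terms cancel. Thus $\psi$ is a move. It satisfies
\eqref{eq:symbol}, and
\[
  \nabla\psi=\eps\,W(\tau,x,f/\eps)\,\frac{\nabla f}{|\nabla f|^2}+O(\eps^2).
\]
Points outside $\supp\chi$ do not move. For $a\in\supp\chi$, put
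$x(\tau)=\Phi_\tau(a)$ and $\vartheta(\tau)=f(x(\tau))/\eps$. Since
$x(\tau)=a+O(\eps)$,
\[
  \dot\vartheta=W(\tau,a,\vartheta)+O(\eps),
  \qquad
  \dot x=\eps\,\dot\vartheta\,\frac{\nabla f(a)}{|\nabla f(a)|^2}+O(\eps^2).
\]
The flow of $W(\cdot,a,\cdot)$ is $H(\cdot,a,\cdot)$. By Gronwall's inequality and
\eqref{eq:H}, $\vartheta(1)-\vartheta(0)=h(a)|\nabla f(a)|^2+O(\eps)$.
Integrating the equation for $x$ gives the second bound in \eqref{eq:stroke}.
\end{proof}

\subsection{Completion of the proofs}
\label{subsec:completion}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
The lower bound is Theorem \ref{thm:lower}. For the upper bound, let $\eps=1/n$
with $n$ a large integer. For each $0\le i<n$, apply Lemma \ref{lem:stroke} to
the $L+1$ terms in the decomposition of $u_{i\eps}$ from Lemma
\ref{lem:decomposition}. Listing these moves in order of increasing $i$ gives
$k=(L+1)n$ moves, with bounds $B_m$ independent of $n$.

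Apply Proposition \ref{prop:program} with $\eta=\eps^2$ and with $\delta/2$ in
place of $\delta$. We obtain a smooth $q_0$ with
$\lambda(q_0)\le C\eps^{-2-\delta}$. During the $j$th move, a particle at $x$ is
displaced by $\eps v_j(x)+O(\eps^2)$, where $v_j$ is the corresponding term of
the decomposition. The fields $v_j$ are uniformly bounded and uniformly
Lipschitz. Summing over the $L+1$ moves with a given $i$ therefore yields
\[
  X_{(i+1)\eps}=X_{i\eps}+\eps\,u_{i\eps}(X_{i\eps})+O(\eps^2).
\]
The isotopy $Y$ satisfies the same recursion. By the discrete Gronwall
inequality, $|X_{i\eps}-Y_{i\eps}|\le C\eps$ for all $i\le n$. Between the times
$i\eps$ and $(i+1)\eps$, both flows move by $O(\eps)$. Hence
$\|X-Y\|_\infty\le C\eps$, and rescaling $\eps$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:laws}]
The condition is necessary because $(X_1)_\#q_0=p$.

For an isotopy $Y$, let $\mathbb P_Y$ be the law of $s\mapsto Y_s(Y_1^{-1}(y))$,
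where $y$ has density $p$. If $\|X-Y\|_\infty\le\eps$ and $y=X_1(a)$, then
$|X_s(a)-Y_s(Y_1^{-1}(y))|\le C_Y\eps$. By Theorem \ref{thm:main},
$\mathbb P_Y$ is therefore a limit of WLF path laws. Now let $\mathbb P$ be any
law with terminal marginal $p$, and fix finitely many bounded Lipschitz test
functions on $\mathcal C$. It suffices to match their integrals by some
$\mathbb P_Y$, up to an arbitrarily small error.

By Vitali's covering theorem, there are finitely many disjoint closed balls
$Q_i\subset\Omega$, with centers $y_i$, diameters at most $\eps$, and masses
$m_i=\int_{Q_i}p\le\eps$, such that $\sum m_i\ge1-\eps$. Draw independent paths
$c_i$ from $\mathbb P$ conditioned on $c(1)\in Q_i$. For a test function $F$, the
sum $\sum m_iF(c_i)$ has mean $\int F\,d\mathbb P+O(\eps)$ and variance
$O(\eps)$. So we can fix paths $c_i$ such that
\[
  \sum_im_iF(c_i)=\int F\,d\mathbb P+O(\sqrt\eps)
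\]
for all our test functions.

After changing each $c_i$ by $O(\eps)$, we may assume that it is a smooth path
in $\Omega$ and equals $y_i$ on $[1-2\sigma,1]$, for some $\sigma>0$. Since
$d\ge2$, a generic small perturbation on $[0,1-2\sigma)$ also ensures that
$c_i(s)\ne c_j(s)$ for all $s$ and $i\ne j$. For $s\le1-\sigma$, set
\[
  u_s(x)=\sum_i\chi(x-c_i(s))\,\dot c_i(s),
\]
where $\chi$ is a smooth bump function with very small support that equals $1$
near $0$. This field translates a small ball rigidly along each $c_i$.

For $s\ge1-\sigma$, let $u_s$ be smooth, radial in each $Q_i$, zero outside these
balls, and zero for $s$ near $1-\sigma$. Choose it so that its backward flow
from time $1$ brings a fraction $1-\eps$ of the mass of $Q_i$ into the small
ball around $y_i$. Let $Y$ be the flow of $u$. For that fraction of the points
$y\in Q_i$, the path $Y_s(Y_1^{-1}(y))$ stays within $O(\eps)$ of $c_i$. Hence
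$\int F\,d\mathbb P_Y=\int F\,d\mathbb P+O(\sqrt\eps)$.
\end{proof}

\begin{proof}[Proof of the converse in Theorem \ref{thm:length}]
Fix a smooth $h\not\equiv0$ with $|h|\le1/2$ and $\int_\Omega hp=0$. The two
paths $\tau\mapsto(1\pm\tau h)p$ have smooth rates, so they have lifts. Join
these lifts into a family $(\Phi_\tau)_{\tau\in[-1,1]}$ with $\Phi_0=\id$ and
$(\Phi_\tau)_\#((1+\tau h)p)=p$. The homeomorphisms $\Phi_{3/4}$ and
$\Phi_{-3/4}$ send different densities to $p$. Therefore
\[
  c_0:=\int_\Omega|\Phi_{3/4}-\Phi_{-3/4}|\,p\,da>0 .
\]
Let $n=\lfloor\lambda\rfloor$ and
\[
  \nu_a:=\sum_{m=0}^n2^{-n}\binom nm
  \Bigl(1+h(a)\sin\frac{m-n/2}{\sqrt n}\Bigr)\delta_m .
\]
This is a probability measure, by the symmetry $m\mapsto n-m$. Formula
\eqref{eq:laplace} gives
\[
  r_s^\nu=(1+\tau_n(s)h)\,p,\qquad
  \tau_n(s)=\mathbb E\sin\frac{S_s-n/2}{\sqrt n},
\]
where $S_s$ is binomial with parameters $n$ and $\pi_s=e^s/(1+e^s)$. Since
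$\tau_n(0)=0$, a change of variables in \eqref{eq:lift} shows that the lift of
$r^\nu$ is $\Phi_{\tau_n(s)}$.

The variance of $S_s/\sqrt n$ is at most $1/4$. By Taylor's formula,
\[
  \bigl|\tau_n(s)-\sin\bigl(\sqrt n\,(\pi_s-\tfrac12)\bigr)\bigr|\le\tfrac18 .
\]
For large $n$, there are thus times $s_0<\dots<s_N$ in $[0,1]$, with
$N\ge c\sqrt n$, at which $\tau_n$ alternates between $3/4$ and $-3/4$. Take the
smooth approximations $q_0^j$ from Theorem \ref{thm:closure}, with flows $X^j$
and path lengths $\ell^j$. Since $q_0^j$ converges weakly to $r_1^\nu\ge p/2$,
\[
  \liminf_{j\to\infty}\int_\Omega\ell^jq_0^j\,da
  \ge\lim_{j\to\infty}\sum_{i=1}^N\int_\Omega|X^j_{s_i}-X^j_{s_{i-1}}|\,q_0^j\,da
  \ge\frac{c_0N}2 .
\]
Any sufficiently large $j$ gives the required initial density.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The exact convergence identities of WLF are compatible with arbitrary particle
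motion. For a fixed target, the initial density alone can steer the flow along
any isotopy and, for $d\ge2$, approximate any continuous process that ends at
the target. What the initial discrepancy controls is the amount of motion. An
oscillation $\lambda$ permits paths of length of order $\sqrt\lambda$ and no
more. Following a motion with a rotational component to accuracy $\eps$ costs
$\eps^{-2+o(1)}$.

Three points are not settled here. We do not know whether the factor
$\eps^{-\delta}$ in Theorem \ref{thm:main}(ii) can be removed. Our initial
densities oscillate on a fine spatial scale that we have not quantified, so the
relation between the accuracy and the Lipschitz constant of $\omega_0$ is open.
Finally, all constants depend on the target, and their dependence on its
barrier heights and on the dimension remains to be determined.

\end{document}
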